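# Local Gaussian cross-spectrum estimates: a short proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Jordanger and Tjøstheim (2017) asserts that the lag-window estimate of the local Gaussian cross-spectrum is asymptotically normal at the rate $\sqrt{n(b_1b_2)^3/m}$. As printed, the theorem is false: for a simple Gaussian time series with the Tukey–Hanning window, the normalised error diverges for every admissible choice of tuning parameters. This paper gives a short proof of the corrected theorem, in which the estimate is centred at its population version and uniformity in the lag is explicitly assumed. The rate, the limiting covariance, the mixing condition and the class of kernels are those of the original, and the tuning conditions are weaker. The proof compares two norms on the space of quadratic polynomials, and then needs one variance bound and one blocking argument.

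## 1 Introduction

The ordinary cross-spectrum sees only linear dependence between two time series. Jordanger and Tjøstheim (2017), hereafter JT17, therefore replace each cross-correlation by the correlation of a Gaussian density fitted near a point $v$. The Fourier transform of these local correlations is the *local Gaussian cross-spectrum* $f(\omega)$. Theorem 2.1 in the revised version of JT17 is a central limit theorem for an estimate $\hat f^m(\omega)$ based on $n$ observations, $m$ lags and bandwidths $(b_1,b_2)$.

**The existing approach:** JT17 stacks $5(2m+1)$ parameters and applies the theorem of Klimko and Nelson (1978). Normality of the growing score vector is referred to the supplement of Jordanger and Tjøstheim (2022). The rate comes from Tjøstheim and Hufthammer (2013, Theorem 3), which analyses $5\times5$ matrices that have rank one in the limit. I know of no other proof.

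**What is and is not proved here:** The printed statement cannot be proved, since it neglects a bias that may dominate (Proposition 3.1). Theorem 2.1 below differs from it in two respects.

1. The estimate is centred at the same lag-window sum of population correlations. The printed conclusion follows exactly when the bias is negligible.
2. Assumption 2.2, on uniformity in the lag, and a mild condition on the window are added. JT17 argues informally that the situation stabilises for large lags, and leaves the window unspecified. I do not claim that the recentred theorem follows from the printed hypotheses alone.

Several other hypotheses of JT17 turn out to be unnecessary.

**The present approach:** A Gaussian log-density is a quadratic polynomial subject to one constraint, that of unit mass. The constraint can be absorbed into the coefficient of $(y_j-v_j)^2$, where $b_j$ is the smaller bandwidth. On the scale of the kernel this monomial has size at most $b_1b_2$, and the other five monomials have size at least $b_1b_2$. This observation gives the rate, together with a deterministic linearisation whose error can be summed over the lags. What remains is a scalar kernel sum. No result from the four papers above is used.

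**Related work:** The local likelihood, its sandwich variance and the rescaling of scores to polynomials are in Hjort and Jones (1996). Log-polynomial fits without the mass constraint are treated by Loader (1996) and Strähl et al. (2018). Locating a minimiser by comparing criterion values is a standard device, cf. Hjort and Pollard (1993). So are Bernstein's blocks and the division of covariances into near and far terms, cf. Masry and Tjøstheim (1995).

**An overview of the paper:** Section 2 contains the definitions and theorems, and Section 3 two examples. The complete proof is in Appendices A and B. Appendix C concerns only the examples.

## 2 Definitions

### 2.1 The local Gaussian cross-correlations

Let $Y_{1,t}$ and $Y_{2,t}$ be the two components of interest. As in JT17, the theory is stated for the observations themselves, with no estimated transformation of the marginals. Fix $v=(v_1,v_2)$, and for $h\in\mathbb Z$ put

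$$
W_{h,t}=(Y_{1,t+h},Y_{2,t}),\ \ v^h=(v_1,v_2)\quad(h\ge0),
$$
$$
W_{h,t}=(Y_{2,t+|h|},Y_{1,t}),\ \ v^h=(v_2,v_1)\quad(h<0).
$$

Let $g_h$ be the density of $W_{h,t}$, and let $\psi_\theta$ be the bivariate Gaussian density with parameter $\theta=(\mu_1,\mu_2,\sigma_1,\sigma_2,\rho)$. For bandwidths depending on $n$, write

$$
B=\operatorname{diag}(b_1,b_2),\qquad \beta=b_1b_2,\qquad \bar b=b_1\vee b_2,\qquad K_b(y)=\beta^{-1}K\big(B^{-1}(y-v^h)\big).
$$

The population parameter $\theta_{h,n}$ minimises

$$
Q_h(\theta)=\int K_b\,(\psi_\theta-g_h\log\psi_\theta),
$$

and $\rho_{h,n}$ is its fifth component. The local Gaussian cross-spectrum is $f(\omega)=\sum_h\rho_he^{-2\pi i\omega h}$, where $\rho_h=\lim_n\rho_{h,n}$, whenever these limits exist and are absolutely summable.

### 2.2 Estimation

With $n_h=n-|h|$, let

$$
\hat Q_h(\theta)=\int K_b\psi_\theta-\frac1{n_h}\sum_{t=1}^{n_h}K_b(W_{h,t})\log\psi_\theta(W_{h,t}).
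$$

As in the Klimko–Nelson approach, the estimate is a local minimiser. Precisely, $\hat\theta_h$ is any measurable minimiser of $\hat Q_h$ over $|\theta-\theta_{h,n}|\le r$, where $r>0$ is fixed and sufficiently small. The proof shows that, with probability tending to one, all $\hat\theta_h$ with $|h|\le m$ are interior points and hence solve the score equations.

For a lag window $\lambda_m$ with $\lambda_m(0)=1$, define

$$
\hat f^m(\omega)=\sum_{|h|\le m}\lambda_m(|h|)\,\hat\rho_h\,e^{-2\pi i\omega h},\qquad
f^m_b(\omega)=\sum_{|h|\le m}\lambda_m(|h|)\,\rho_{h,n}\,e^{-2\pi i\omega h}.
$$

The cospectra and quadrature spectra are given by $\hat f^m=\hat c^m-i\hat q^m$ and $f^m_b=c^m_b-iq^m_b$.

### 2.3 Asymptotic theory for $\hat f^m(\omega)$

#### 2.3.1 An assumption for $Y_t$ and $K$

Everything in the first assumption is also assumed in JT17.

**Assumption 2.1.**

(a) The process is strictly stationary and strongly mixing, with $\sum_j j^a\alpha(j)^{1-2/\nu}<\infty$ for some $\nu>2$ and $a>1-2/\nu$.

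(b) $K$ is a bounded probability density with bounded marginal densities, and $\int K(z)|z|^{2\lceil\nu\rceil}dz<\infty$.

(c) For all large $n$, the minimiser $\theta_{h,n}$ exists for every $h$.

#### 2.3.2 Some definitions and an assumption of uniformity

Let $u=\nabla_\theta\log\psi_\theta$ at $\theta_{h,n}$, let $e_5$ be the fifth unit vector, and put

$$
V_{h,n}=\nabla^2Q_h(\theta_{h,n}),\qquad J_{h,n}=\int K_b\,uu'\psi_{\theta_{h,n}},
$$
$$
\zeta_h=e_5'V_{h,n}^{-1}u,\qquad \sigma^2_{h,n}=\beta^3\!\int K_b^2\,\zeta_h^2\,g_h .
$$

Thus $\sigma_{h,n}^2$ is the leading term of the rescaled sandwich variance of $\hat\rho_h$.

**Assumption 2.2.**

(a) The joint densities of at most $d_0$ distinct variables $Y_{i,t}$ have a common bound. Here $d_0=4$ if $m^{a+1}\beta^{a-1+2/\nu}\to0$, and $d_0=\lceil\nu\rceil+1$ otherwise.

(b) For all $h$ and all large $n$, $\theta_{h,n}$ lies in a fixed compact subset of the parameter space, and $V_{h,n}\succeq c_0J_{h,n}$ for a fixed $c_0>0$.

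(c) $\sigma^2_{h,n}$ has a limit $\sigma^2_\pm$ as $h\to\pm\infty$ and $n\to\infty$ jointly.

Part (a) replaces the finiteness condition that JT17 places on bivariate, trivariate and tetravariate expectations. Part (b) makes uniform the invertibility of the Hessian that the Klimko–Nelson method needs; for Gaussian $g_h$ one has $V_{h,n}=J_{h,n}$. Part (c) serves only to identify the limiting covariance, and Proposition 3.2 derives it from smoothness when the marginals are normalised.

#### 2.3.3 Assumptions for $n$, $m$ and $(b_1,b_2)$

**Assumption 2.3.** $m\ge1$, $\;m\bar b\to0$ and $\;n\beta^3/m^3\to\infty$.

The conditions of JT17 include $n\beta^5\to\infty$ and $m^\delta\bar b\to0$, where $\delta=2\vee\frac{\nu(a+1)}{\nu(a-1)-2}$. These two imply Assumption 2.3, because $m^3\beta^2\le(m^2\bar b)^4\to0$. Whenever the fraction in $\delta$ is positive it exceeds $(a+1)/(a-1+2/\nu)$, so that $d_0=4$.

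The remaining tuning conditions of JT17 are not needed. Neither are its assumptions on moments of $Y_t$, on differentiability of $g_h$ and on the score function.

#### 2.3.4 Convergence theorems

**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold, with $m\to\infty$. Suppose that the windows are uniformly bounded, that $\sum_{h=0}^{m-1}|\lambda_m(h+1)-\lambda_m(h)|=o(m)$, and that $m^{-1}\sum_{h=1}^m\lambda_m(h)^2\to\Lambda$. Put $\sigma^2=\frac12\Lambda(\sigma_+^2+\sigma_-^2)$. For $\omega\notin\frac12\mathbb Z$,*

$$
\sqrt{n(b_1b_2)^3/m}\begin{pmatrix}\hat c^m(\omega)-c^m_b(\omega)\\ \hat q^m(\omega)-q^m_b(\omega)\end{pmatrix}
\xrightarrow{d}N\left(0,\begin{pmatrix}\sigma_c^2(\omega)&0\\0&\sigma_q^2(\omega)\end{pmatrix}\right),
$$

*with $\sigma_c^2(\omega)=\sigma_q^2(\omega)=\sigma^2$. For $\omega\in\frac12\mathbb Z$ the quadrature spectra vanish, and the first component converges to $N(0,\sigma_c^2(\omega))$ with $\sigma^2_c(\omega)=2\sigma^2$.*

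*If the asymptotic variances $\tilde\sigma^2(h)$ of the individual $\sqrt{n\beta^3}\,\hat\rho_h$ exist, then these are the variances of JT17:*

$$
\begin{aligned}
\sigma_c^2(\omega)&=\lim_m\frac1m\Big(\tilde\sigma^2(0)+\sum_{h=1}^m\lambda_m(h)^2\cos^2(2\pi\omega h)\{\tilde\sigma^2(h)+\tilde\sigma^2(-h)\}\Big),\\
\sigma_q^2(\omega)&=\lim_m\frac1m\sum_{h=1}^m\lambda_m(h)^2\sin^2(2\pi\omega h)\{\tilde\sigma^2(h)+\tilde\sigma^2(-h)\}.
\end{aligned}\tag{2.1}
$$

*The centring $f_b^m(\omega)$ can be replaced by $f(\omega)$ if and only if $\sqrt{n\beta^3/m}\,\{f_b^m(\omega)-f(\omega)\}\to0$.*

The window conditions hold whenever $\lambda_m(h)=\lambda(h/m)$ with $\lambda$ of bounded variation. Theorem 2.1 follows from a result for general weights.

**Theorem 2.2.** *Let Assumptions 2.1, 2.2(a,b) and 2.3 hold, and let $w_h=w_{h,n}$ be uniformly bounded real numbers. Then the $\sigma^2_{h,n}$ are uniformly bounded, and*

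$$
T_n=\sqrt{n\beta^3/m}\sum_{|h|\le m}w_h(\hat\rho_h-\rho_{h,n})
$$

*is tight. If $m^{-1}\sum_{|h|\le m}w_h^2\sigma^2_{h,n}\to s^2$, then $T_n\xrightarrow{d}N(0,s^2)$.*

## 3 Examples and interpretations

### 3.1 A Gaussian example where the printed centring fails

Let $X_t$ be a centred stationary Gaussian AR(1) process with variance one and coefficient $1/2$. Let $Y_{i,t}=(X_t+\varepsilon_{i,t})/\sqrt2$, where the $\varepsilon_{i,t}$ are independent standard normal variables, independent of $X$. Take the Gaussian kernel and the Tukey–Hanning window $\lambda_m(h)=\cos^2(\pi h/2m)$, which is the window used in JT17.

**Proposition 3.1.** *This process satisfies the assumptions of JT17, and admissible tuning sequences exist. For every such sequence, and all but finitely many $\omega\in[0,1]$,*

$$
\sqrt{n\beta^3/m}\;|\hat f^m(\omega)-f(\omega)|\to\infty\quad\text{in probability.}
$$

*The same holds if each $\hat Q_h$ is minimised globally.*

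### 3.2 Normalised marginals

JT17 defines the cross-spectrum after transforming the marginals to standard normal ones. In that case the large lags take care of themselves.

**Proposition 3.2.** *Let Assumptions 2.1 and 2.2(a) hold, with standard normal marginals, $\bar b\to0$ and $b_1/b_2\to\varrho\in(0,\infty)$. Suppose that each $g_h$ has a second order Taylor expansion at $v^h$, with remainder $o(|y-v^h|^2)$ uniformly in $h$. Then Assumption 2.2(b) holds for all large $|h|$, and Assumption 2.2(c) holds. For the standard Gaussian kernel and $v=(0,0)$, one has $\sigma^2_\pm=1/8$.*

For the Tukey–Hanning window $\Lambda=3/8$, so in the last case $\sigma^2=3/64$, whatever the dependence structure.

## 4 Conclusion

With the centring corrected and uniformity made explicit, the limit law announced in JT17 has a short proof. The slow rate has a simple explanation: the local correlation is determined by second order Taylor coefficients, and these cost a factor $b_1b_2$ relative to the density estimation rate $\sqrt{nb_1b_2}$. Confidence intervals derived from the theorem should be read as intervals for $f_b^m(\omega)$, unless the bias is controlled separately.

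## Appendix A: The proofs of Theorems 2.1 and 2.2

Constants $C$ never depend on $n$, $h$ or $t$. Let $\mathcal P$ be the six-dimensional space of polynomials of degree at most two on $\mathbb R^2$. For a given lag put

$$
\|p\|_b^2=\int K_b\,p^2\,\psi_{\theta_{h,n}},\qquad Z_{h,t}=B^{-1}(W_{h,t}-v^h),\qquad \bar K(z)=K(z)(1+|z|^2).
$$

Appendix B proves a linearisation (Lemma B.1), a variance bound (Lemma B.2) and a scalar central limit theorem (Lemma B.3).

*Proof of Theorem 2.2.* We have $\hat Q_h(\theta)=Q_h(\theta)-\Delta_h(\log\psi_\theta)$, where $\Delta_h$ is the linear functional on $\mathcal P$ given by

$$
\Delta_h(p)=\frac1{n_h\beta}\sum_{t=1}^{n_h}\{\phi_p(Z_{h,t})-\mathrm E\phi_p(Z_{h,t})\},\qquad \phi_p(z)=K(z)\,p(v^h+Bz).
$$

Let $\epsilon_h$ be its operator norm relative to $\|\cdot\|_b$. By (B.1), $|\phi_p|\le C\|p\|_b\bar K$. Applying Lemma B.2 with a single lag to an orthonormal basis of $\mathcal P$ gives

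$$
\mathrm E(\epsilon_h/\beta)^2\le C/(n\beta^3).\tag{A.1}
$$

Hence $\max_{|h|\le m}\epsilon_h/\beta\to0$ in probability, and by Lemma B.1 the estimates are interior points with probability tending to one.

By Lemma B.1 and Jensen's inequality, replacing each $\hat\rho_h-\rho_{h,n}$ by $\Delta_h(\zeta_h)$ changes $T_n$, in $L^1$, by at most

$$
C\sqrt{n\beta^3/m}\cdot m\,(n\beta^3)^{-3/4}=C\big(m^2/(n\beta^3)\big)^{1/4}\to0 .
$$

After this replacement $T_n$ is the sum $S_n$ of Lemma B.3, with

$$
\phi_{h,t}(z)=\mathbf 1\{t\le n_h\}\,(n/n_h)\,w_h\,\beta\,K(z)\,\zeta_h(v^h+Bz).
$$

Since $\|\zeta_h\|_b\le C/\beta$, we have $|\phi_{h,t}|\le C\bar K$ and $\sigma^2_{h,n}\le C$. For $t\le n_h$,

$$
\mathrm E\phi_{h,t}(Z_{h,t})^2=(n/n_h)^2w_h^2\,\beta\,\sigma_{h,n}^2,
$$

and $n/n_h\to1$ uniformly. Lemma B.3 now gives the limit. Tightness follows because every subsequence has a further subsequence along which $m^{-1}\sum w_h^2\sigma^2_{h,n}$ converges. ∎

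*Proof of Theorem 2.1.* For real $x,y$, take $w_h=\lambda_m(|h|)(x\cos2\pi\omega h+y\sin2\pi\omega h)$. For $h\ge1$,

$$
w_{\pm h}^2=\lambda_m(h)^2\Big\{\frac{x^2+y^2}2+\frac{x^2-y^2}2\cos4\pi\omega h\pm xy\sin4\pi\omega h\Big\}.
$$

By boundedness and Assumption 2.2(c), replacing $\sigma^2_{\pm h,n}$ by $\sigma_\pm^2$ changes $m^{-1}\sum w_h^2\sigma^2_{h,n}$ by $o(1)$.

If $\omega\notin\frac12\mathbb Z$, summation by parts gives $\sum_{h=1}^m\lambda_m(h)^2e^{4\pi i\omega h}=o(m)$, so $s^2=(x^2+y^2)\sigma^2$. If $\omega\in\frac12\mathbb Z$, then $s^2=2x^2\sigma^2$. Theorem 2.2 and the Cramér–Wold device give the limit law.

Theorem 2.2 with $m$ fixed and a single nonzero weight shows that $\tilde\sigma^2(h)=\lim_n\sigma^2_{h,n}$. Thus $\tilde\sigma^2(h)\to\sigma_\pm^2$ as $h\to\pm\infty$, and the same computation gives (2.1). The last assertion holds because the two centrings differ by a deterministic sequence. ∎

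## Appendix B: The underlying results

### B.1 A deterministic linearisation

Fix a lag and drop it from the notation. Write $\theta_0=\theta_{h,n}$, $\rho_0=\rho_{h,n}$ and $\psi_0=\psi_{\theta_0}$, and assume $\bar b\le1$.

**Lemma B.1.** *Under Assumptions 2.1(b) and 2.2(a,b), $\|\zeta\|_b\le C/\beta$. Let $\Delta$ be any linear functional on $\mathcal P$, with norm $\epsilon$ relative to $\|\cdot\|_b$. If $r$ is sufficiently small, every minimiser $\hat\theta$ of $\hat Q(\theta)=Q(\theta)-\Delta(\log\psi_\theta)$ over $|\theta-\theta_0|\le r$ satisfies*

$$
|\hat\theta-\theta_0|\le C\epsilon/\beta,\qquad|\hat\rho-\rho_0-\Delta(\zeta)|\le C(\epsilon/\beta)^{3/2}.
$$

*Proof.* **Two norms.** Write $\mathrm E_0p=\int p\,\psi_0$, $\|p\|_0^2=\mathrm E_0p^2$ and $\mathcal P_0=\{p\in\mathcal P:\mathrm E_0p=0\}$. The five components of $u$ form a basis of $\mathcal P_0$, and $\|x'u\|_0\asymp|x|$ for $x\in\mathbb R^5$. By compactness, $\|p\|_0$ is uniformly equivalent to the Euclidean norm of the coefficients of $p$ in powers of $y-v$.

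Likewise, $\|p\|_b$ is uniformly equivalent to the norm of the coefficients of $z\mapsto p(v+Bz)$. The upper bound uses the fourth moments of $K$. For the lower bound, restrict the integral to a fixed disc on which $K$ has positive mass; there $\psi_0(v+Bz)$ is bounded below. In particular,

$$
|p(v+Bz)|\le C\|p\|_b(1+|z|^2),\qquad\|p\|_b\le C\|p\|_0.\tag{B.1}
$$

Let $b_j$ be the smaller bandwidth, and put $\chi(y)=(y_j-v_j)^2/\mathrm E_0(y_j-v_j)^2$. The substitution $y=v+Bz$ multiplies the coefficient of $(y_j-v_j)^2$ by $b_j^2\le\beta$, and each of the other five by at least $\beta$. On $\mathcal P_0$, the former coefficient is a bounded linear function of the other five. Therefore

$$
\mathrm E_0\chi=1,\qquad\|\chi\|_b\le C\beta,\qquad\beta\|p\|_0\le C\|p\|_b\quad(p\in\mathcal P_0).\tag{B.2}
$$

**The Hessian.** The equation $\nabla Q(\theta_0)=0$ says that $p\mapsto\int K_b\,p\,(g-\psi_0)$ vanishes on $\mathcal P_0$. So there is a number $\kappa$ with

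$$
\int K_b\,p\,(g-\psi_0)=\kappa\,\mathrm E_0p\qquad(p\in\mathcal P).\tag{B.3}
$$

The entries of $\nabla^2_\theta\log\psi_\theta$ at $\theta_0$ lie in $\mathcal P$, and this matrix has $\mathrm E_0$-mean $-\mathrm E_0uu'$. Differentiating $Q$ twice thus gives $V=J+\kappa\mathrm E_0uu'$, that is,

$$
N(x'u)^2:=x'Vx=\|x'u\|_b^2+\kappa\|x'u\|_0^2.\tag{B.4}
$$

Since $V\succeq c_0J$, this defines a Euclidean norm $N$ on $\mathcal P_0$. If $\kappa<0$, positivity gives $|\kappa|\|p\|_0^2\le\|p\|_b^2$. So for either sign of $\kappa$,

$$
\|p\|_b^2+(|\kappa|+\beta^2)\|p\|_0^2\le CN(p)^2\qquad(p\in\mathcal P_0).\tag{B.5}
$$

In particular $V\succeq C^{-1}\beta^2I$, and $\|\zeta\|_b^2\le CN(\zeta)^2=Ce_5'V^{-1}e_5\le C/\beta^2$.

**Expansion of the penalty.** For $\theta=\theta_0+x$ with $|x|\le r$, put

$$
p=\log(\psi_\theta/\psi_0),\qquad D=-\mathrm E_0p,\qquad\bar p=p+D\chi\in\mathcal P_0 .
$$

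Taylor's formula in $\theta$, which does not involve the bandwidths, gives $D=\frac12\|x'u\|_0^2+O(|x|^3)$ and $\|\bar p-x'u\|_0\le C|x|^2$. For small $r$, therefore, $\|\bar p\|_0\asymp|x|$ and $D=\frac12\|\bar p\|_0^2\{1+O(|x|)\}$. By (B.2),

$$
\|p-\bar p\|_b\le C\beta\|\bar p\|_0^2\le C|x|\,\|\bar p\|_b .\tag{B.6}
$$

From (B.3) we get the exact identity

$$
Q(\theta)-Q(\theta_0)=\int K_b\,\psi_0\,(e^p-1-p)+\kappa D.\tag{B.7}
$$

Here $\psi_0|e^p-1-p-p^2/2|\le\max(\psi_0,\psi_\theta)|p|^3\le C|p|^3$. By (B.1) and the sixth moments of $K$, the integral equals $\frac12\|p\|_b^2\{1+O(|x|)\}$. Together with (B.4)–(B.6), this yields

$$
\hat Q(\theta)-\hat Q(\theta_0)=\tfrac12N(\bar p)^2-\Delta(\bar p)+O\Big(|x|\,N(\bar p)\{N(\bar p)+\epsilon\}\Big).\tag{B.8}
$$

**Two comparisons.** Take $r$ so small that the error in (B.8) is at most $\frac14N(\bar p)\{N(\bar p)+\epsilon\}$. Let $\hat x$ and $\hat p$ be the values of $x$ and $\bar p$ at $\hat\theta$. Since $|\Delta(\hat p)|\le C\epsilon N(\hat p)$, the inequality $\hat Q(\hat\theta)\le\hat Q(\theta_0)$ forces $N(\hat p)\le C\epsilon$. Hence $|\hat x|\le C\epsilon/\beta$.

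Put $x^*=V^{-1}\Delta(u)$ and $p^*=(x^*)'u$, so that $x_5^*=\Delta(\zeta)$. Then $N(p^*)^2=\Delta(p^*)$, which gives $N(p^*)\le C\epsilon$ and $|x^*|\le C\epsilon/\beta$. If $\epsilon/\beta$ exceeds a fixed positive constant, these bounds on $\hat x$ and $x^*$ already prove the claim.

Otherwise $\epsilon/\beta$ is small. The map $x\mapsto\bar p\in(\mathcal P_0,\|\cdot\|_0)$ has bounded second derivatives, and its derivative $x\mapsto x'u$ at zero is uniformly invertible. By the inverse function theorem, some $\theta^*$ in the ball has $\bar p=p^*$.

The main term of (B.8) equals $\frac12N(\bar p-p^*)^2-\frac12N(p^*)^2$, and the error is $O(\epsilon^3/\beta)$ at both $\hat\theta$ and $\theta^*$. So $\hat Q(\hat\theta)\le\hat Q(\theta^*)$ gives $N(\hat p-p^*)^2\le C\epsilon^3/\beta$. By (B.5),

$$
|\hat x-x^*|\le C\|\hat p-p^*\|_0+C|\hat x|^2\le C(\epsilon/\beta)^{3/2}.\qquad∎
$$

### B.2 The kernel sums

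Two classical inequalities are needed. They concern random variables that depend on successive stretches of the process, at least $j$ time steps apart.

- Davydov (1968): $|\operatorname{Cov}(U,U')|\le C\,\alpha(j)^{1-2/\nu}\|U\|_\nu\|U'\|_\nu$, with $C$ an absolute constant.
- Volkonskii and Rozanov (1959): if $\xi_1,\dots,\xi_k$ are complex with modulus at most one, then $|\mathrm E\prod\xi_i-\prod\mathrm E\xi_i|\le16(k-1)\alpha(j)$.

Assumptions 2.1(a,b), 2.2(a) and 2.3 are in force below. The measurable functions $\phi_{h,t}$ may depend on $n$ and satisfy $|\phi_{h,t}|\le C\bar K$. Write $\Phi_{h,t}=\phi_{h,t}(Z_{h,t})$. Bounded densities give $\mathrm E|\Phi_{h,t}|^k\le C\beta$ for $1\le k\le\lceil\nu\rceil$.

**Lemma B.2.** *Uniformly over such functions, finite sets $I$ of times and nonempty sets $H\subset[-m,m]$ of lags,*

$$
\operatorname{Var}\Big(\sum_{t\in I}\sum_{h\in H}\Phi_{h,t}\Big)=\sum_{t\in I}\sum_{h\in H}\mathrm E\Phi_{h,t}^2+o(|I||H|\beta).
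$$

*Proof.* Fix $\eta>0$ and put $L=\eta/(|H|\beta)$. For large $n$ we have $L\ge2m$, since $m^2\beta\to0$.

*Near terms, $|t-t'|\le L$.* Products of means are $O(\beta^2)$. So is $\mathrm E|\Phi_{h,t}\Phi_{h',t'}|$ when $W_{h,t}$ and $W_{h',t'}$ have no variable in common.

A given pair shares a variable with at most $2|H|$ other pairs, and it never shares both. In this case, bound the trivariate density by a constant and integrate out the two unshared variables. By the Cauchy–Schwarz inequality and the bounded marginals of $K$,

$$
\int\Big(\int\bar K\,dz_1\Big)^2dz_2\le C\int K(z)(1+|z|^2)^2dz<\infty,
$$

and likewise with the coordinates interchanged. A second use of Cauchy–Schwarz, in the shared variable, gives $\mathrm E|\Phi_{h,t}\Phi_{h',t'}|\le C\beta\bar b$. The near terms therefore contribute an error of at most $C|I||H|\beta\,(\eta+m\bar b)$.

*Far terms, $|t-t'|>L$.* Let $M=\sup_t\|\sum_{h\in H}\Phi_{h,t}\|_\nu$. By Davydov's inequality, these terms contribute at most

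$$
C|I|M^2\sum_{j>L/2}\alpha(j)^{1-2/\nu}\le C|I|M^2L^{-a}=C|I||H|\beta\cdot\eta^{-a}M^2(|H|\beta)^{a-1}.
$$

As $\eta$ is arbitrary, it remains to show that $M^2(|H|\beta)^{a-1}\to0$. If $m^{a+1}\beta^{a-1+2/\nu}\to0$, this follows from Minkowski's inequality, which gives $M\le C|H|\beta^{1/\nu}$.

In the other case of Assumption 2.2(a), put $k=\lceil\nu\rceil$. Let $A$ be the sum of $\bar K(Z_{h,t})$ over the nonnegative lags in $H$, or over the negative ones. All its terms share the second coordinate. A term of $A^k$ with $j$ distinct lags, of multiplicities $k_1,\dots,k_j$, has mean at most

$$
Cb_1^jb_2\int\prod_{i=1}^j\Big(\int\bar K^{k_i}dz_1\Big)dz_2\le Cb_1^jb_2\int K(z)(1+|z|^2)^kdz .
$$

The last step uses Hölder's inequality in the form $\int\bar K^{k_i}dz_1\le C\{\int K(1+|z|^2)^kdz_1\}^{k_i/k}$. Thus $\mathrm EA^k\le Cb_2\sum_{j=1}^k(|H|b_1)^j\le C|H|\beta$. Since $A^\nu\le A+A^k$, we get $M^\nu\le C|H|\beta$, and so $M^2(|H|\beta)^{a-1}\le C(m\beta)^{a-1+2/\nu}\to0$. ∎

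**Lemma B.3.** *If $(nm\beta)^{-1}\sum_{t=1}^n\sum_{|h|\le m}\mathrm E\Phi_{h,t}^2\to s^2$, then*

$$
S_n=(nm\beta)^{-1/2}\sum_{t=1}^n\sum_{|h|\le m}(\Phi_{h,t}-\mathrm E\Phi_{h,t})\xrightarrow{d}N(0,s^2).
$$

*Proof.* Since $\alpha$ is nonincreasing, Assumption 2.1(a) gives $\alpha(j)=O(j^{-\gamma})$ with $\gamma=(a+1)/(1-2/\nu)>2$. Choose $\tau$ with $2/(3\gamma)<\tau<1/3$. Divide $\{1,\dots,n\}$ into blocks of length $\lceil n^{1/3}\rceil$, separated by gaps of length $m+\lceil n^\tau\rceil$. Since $m=o(n^{1/3})$, the gaps and the final incomplete block contain $o(n)$ times.

Discard those times, and also the part of each $\phi_{h,t}$ outside the disc $|z|\le R$, where $R=(n\beta^3/m^3)^{1/24}\to\infty$. By Lemma B.2, the discarded part of $S_n$ has variance at most $C\int_{|z|>R}\bar K^2+o(1)\to0$.

What remains is a sum of centred block variables $U_j$. Lemma B.2, applied to each block, gives $\sum_j\operatorname{Var}U_j\to s^2$. Moreover,

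$$
|U_j|\le CR^2n^{1/3}m\,(nm\beta)^{-1/2}=C\big(m^3/(n\beta^3)\big)^{1/12}\to0 .
$$

By Lindeberg's theorem, the sum of independent copies of the $U_j$ converges to $N(0,s^2)$; for $s=0$ this is Chebyshev's inequality. By the Volkonskii–Rozanov inequality, passing to independent copies changes the characteristic function by $O(n^{2/3-\tau\gamma})\to0$. ∎

## Appendix C: Details related to the examples

Both examples use the following consequence of convexity, in the notation of Appendix B.1.

**Lemma C.1.** *Let $\theta_0$ range over a compact set, and let $\Delta$ have norm $\epsilon=o(\beta)$. If $\psi_\theta=\psi_0e^p$ satisfies $\int K_b\psi_0(e^p-1-p)\le\Delta(p)$, then $\|p\|_b\le C\epsilon$ for large $n$, and $\theta-\theta_0\to0$ uniformly.*

*Proof.* The integral is convex in $p$ and vanishes at $p=0$. Restricting it to a fixed disc in $z$ shows that it is at least $C^{-1}\|p\|_b^2$ when $\|p\|_b\le1$. By convexity it is at least $C^{-1}\min(\|p\|_b^2,\|p\|_b)$ for all $p$, so $\|p\|_b\le C\epsilon$.

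Hence $p=p_1+x\chi$ with $x$ real and $\|p_1\|_0\le C\epsilon/\beta\to0$. Since $\chi>0$ almost everywhere, for each small fixed $\eta>0$ we eventually have $\mathrm E_0e^{p_1-\eta\chi}<1<\mathrm E_0e^{p_1+\eta\chi}$. As $\mathrm E_0e^p=1$, monotonicity gives $|x|<\eta$. Thus $\|p\|_0\to0$, and so $\theta-\theta_0\to0$. ∎

*Proof of Proposition 3.1.* The process is geometrically mixing. The covariance matrix of any distinct variables is at least $\frac12I$, so their density is smooth and bounded by one.

Each $g_h$ is Gaussian, so (B.7) holds with $\kappa=0$. Hence the unique minimiser is $\theta_{h,n}=(0,0,1,1,2^{-|h|-1})$, and $V=J$. The condition $u(v)\ne0$ of JT17 holds for every parameter value, because $1-\chi\in\mathcal P_0$ equals one at $v$. This verifies the assumptions of JT17 on the process, as well as Assumptions 2.1 and 2.2(a,b).

An admissible tuning is $b_1=b_2=n^{-1/20}$ and $m=\lceil\log\log n\rceil$. JT17 also requires an auxiliary sequence $s$ and an exponent $\tau>0$ with $\sqrt{nm/\beta}\,s^\tau\alpha(s-m+1)\to\infty$. One may take $s=m^2$, since Gaussian orthant probabilities give $\alpha(j)\ge\arcsin(2^{-j-1})/(2\pi)$. If the intended limit was zero, take $s=\lceil\log^2n\rceil$ instead.

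Now take any admissible tuning, and set $\lambda_m(h)=0$ for $h>m$. Then $0\le m^2\{1-\lambda_m(h)\}\le\pi^2h^2/4$, with convergence to the upper bound. By dominated convergence,

$$
m^2\{f(\omega)-f_b^m(\omega)\}\to\frac{\pi^2}4\sum_hh^2\,2^{-|h|-1}\cos2\pi\omega h .
$$

The limit is real-analytic and positive at zero, so it has finitely many zeros in $[0,1]$. At every other frequency the normalised bias diverges, because

$$
n\beta^3/m^5\ge n\beta^5\cdot m^3\,(m^2\bar b)^{-4}\to\infty .
$$

On the other hand, $\sqrt{n\beta^3/m}\,(\hat f^m-f_b^m)$ is tight by Theorem 2.2.

Finally, (A.1), (B.7) and Lemma C.1 show that, with probability tending to one, the global minimisers of all the $\hat Q_h$ with $|h|\le m$ coincide with the minimisers over the balls. ∎

*Proof of Proposition 3.2.* Let $h\to\infty$ and $n\to\infty$; negative lags are treated identically. Let $\varphi=\psi_{\theta_*}$ with $\theta_*=(0,0,1,1,0)$.

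*The Taylor coefficients converge.* Mixing gives $\int_A(g_h-\varphi)\to0$ for every rectangle $A$. Let $P_h$ be the quadratic Taylor polynomial of $g_h-\varphi$ at $v$. The integrals over six suitable rectangles determine a quadratic polynomial. Hence the coefficients of $z\mapsto P_h(v+\eta z)$ have, in absolute value, limit superior $o(\eta^2)$ as $h\to\infty$. Letting $\eta\to0$ shows that $P_h\to0$.

*The minimisers converge.* Any affine function becomes an element of $\mathcal P_0$ after adding a multiple of $\chi$. So the map sending $\theta$ to the value and gradient of $\psi_\theta$ at $v$ is a submersion. Choose $\theta_h^\circ\to\theta_*$ so that $d_h=g_h-\psi_{\theta_h^\circ}$ vanishes to first order at $v$.

Then $d_h(v+Bz)/\beta$ is bounded by $C|z|^2$ and tends to zero pointwise. Thus $\Delta(p)=\int K_b\,p\,d_h$ has norm $o(\beta)$. The inequality $Q_h(\theta_{h,n})\le Q_h(\theta_h^\circ)$ is precisely the hypothesis of Lemma C.1 with $\theta_0=\theta_h^\circ$. It follows that $\theta_{h,n}\to\theta_*$ and $\|\log(\psi_{\theta_{h,n}}/\psi_{\theta_h^\circ})\|_b=o(\beta)$.

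*The Hessians.* By (B.2), (B.3) and the last two estimates,

$$
\kappa=\int K_b\,\chi\,\{d_h+\psi_{\theta_h^\circ}-\psi_{\theta_{h,n}}\}=o(\beta^2).
$$

So $N=\{1+o(1)\}\|\cdot\|_b$ on $\mathcal P_0$, which gives Assumption 2.2(b) for large $h$.

*The variances.* Regard polynomials as functions of $z$, with quadratic coefficients $\xi_{11},\xi_{12},\xi_{22}$. The polynomial $\beta\zeta_h$ represents the functional $x'u\mapsto\beta x_5$ on $(\mathcal P_0,N)$. All three ingredients converge:

- The hyperplane $\mathcal P_0$ tends to $\mathcal H=\{\varrho^{-1}(1+v_1^2)\xi_{11}+v_1v_2\xi_{12}+\varrho(1+v_2^2)\xi_{22}=0\}$.
- The inner product tends to $\varphi(v)\int Kp\tilde p$.
- The functional tends to $\xi_{12}$, because at $\theta_*$ the differential of $\rho$ is that of the coefficient of $y_1y_2$ in $\log\psi_\theta$.

Therefore $\beta\zeta_h\to\Pi/\varphi(v)$, where $\Pi\in\mathcal H$ is defined by $\int K\Pi p=\xi_{12}(p)$ for all $p\in\mathcal H$. By dominated convergence,

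$$
\sigma_{h,n}^2\to\varphi(v)^{-1}\int K^2\Pi^2 .
$$

For $v=(0,0)$ and the standard Gaussian kernel, $\Pi=z_1z_2$ and the limit is $2\pi/(16\pi)=1/8$. ∎
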